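# Necessary and sufficient conditions for a dynamical system implementation of linear and convex optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

It is determined exactly which locally Lipschitz maps from states to Lagrange multipliers make the dynamical system of Aeyels and De Smet solve all convex problems with $N$ linear constraints. The cost may be any closed convex function of superlinear growth, including nonsmooth costs with hard bounds, and the right hand side of the constraints is interior to the attainable set. The equilibrium set is globally asymptotically stable for all these problems, and is a point whenever the multiplier is unique, if and only if the map is a monotone bijection without characteristics. A characteristic is a curve defined by the map and a convex body, without reference to a cost.

The last condition is made explicit for $N\le2$, and in every dimension for a class of $C^1$ maps that contains those of Aeyels and De Smet, the gradients and the affine maps. It then says that the map is not an infinitesimal rotation on any disc. In particular, every strictly monotone bijection works when $N\le 2$. For each $N\ge3$ this is false: we construct an analytic one that produces a periodic orbit for a smooth, separable, strongly convex cost. Strictly monotone bijections do work in all dimensions for linear programs with bounded variables, and for a convex cost that is generic in the sense of Baire.

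## 1 Introduction

In this paper we find the exact range of validity of the main theorem of Aeyels and De Smet [1]. They minimize a differentiable, strictly convex cost under constraints $Ay=b$ by integrating the residual $b-Ay$ into a state $x$ and using $\Lambda(x)$ as the vector of multipliers. (Their symbol for $\Lambda$ is $\tilde\lambda$.) For a $C^1$ map $\Lambda$, let $S$ be the symmetric part of the Jacobian $D\Lambda$, and let $Z\triangleq\{x:\det S(x)=0\}$. Theorems 1 and 3 of [1] give global asymptotic stability under three assumptions:

- (C1) $S\ge0$ everywhere;
- (C2) the points of $Z$ are isolated;
- (C3) $\|\Lambda\|$ is radially unbounded.

Sections 2 and 3 extend the setting to nonsmooth costs and locally Lipschitz maps. Section 4 gives necessary and sufficient conditions (theorem 1). It turns out that (C1) and (C3) are necessary, whereas (C2) is far from it. In section 5 the exact condition is made explicit for $N\le2$ and for a class of maps in any dimension (theorem 2). The set $Z$ may then be the whole space. Section 6 shows that for $N\ge3$ a single closed curve in $Z$ can destroy convergence (theorem 3). Linear and generic costs are treated in section 7 (theorem 4), which also proves a convergence statement for the linear programs discussed heuristically in [1]. Section 8 deals with network flows.

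Convergence is classical when $\Lambda$ is the identity [6], and when it is the gradient of a suitable strictly convex function, which gives a mirror flow [12, 2]. Related buffer feedback laws are studied in [4, 5], and Euclidean subgradient flows for linear programs in [11]. For linear $\Lambda$ and quadratic costs our question is that of $H$-stability of matrices [7]. For nonlinear maps that are not gradients, the closest result known to us is [1] itself. (Such maps also appear in the proximal methods of [15], whose bounds carry an error term caused by the circulation of the map.) The new points here are the exact criterion, its explicit forms, and the difference between $N\le2$ and $N\ge3$.

## 2 Problem formulation

The number $N$ of constraints is fixed and the number $M$ of variables is arbitrary. The cost $U:\mathbb R^M\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, with $U(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. A problem $(\mathcal G^+)$ consists in minimizing $U(y)$ subject to $Ay=b$, where $A\in\mathbb R^{N\times M}$ and
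$$b\in\operatorname{int}A(\operatorname{dom}U).$$

Standard facts of convex analysis are taken from [13]. The growth condition means that the conjugate $U^*(s)\triangleq\sup_y(s^Ty-U(y))$ is finite everywhere. It holds if $\operatorname{dom}U$ is bounded, and also if $U$ has a surjective gradient. Hence the problems of [1, theorems 1 and 3] are included. When $U(y)=\frac12\|y\|^2$ and $A$ has full row rank, we speak of a *least-norm problem*.

As in [1], we use the negative of the dual function,
$$V(\lambda)\triangleq U^*(A^T\lambda)-b^T\lambda,\qquad \partial V(\lambda)=A\,\partial U^*(A^T\lambda)-b. \tag{1}$$

The condition on $b$ is equivalent to radial unboundedness of $V$. Indeed, $V(\lambda)\ge\lambda^T(Ay-b)-U(y)$ for all $y$. Taking $y\in\operatorname{dom}U$ with $Ay-b$ equal to $\pm\varepsilon$ times a coordinate vector gives $V(\lambda)\ge\varepsilon\max_i|\lambda_i|-\text{const}$. Conversely, a radially unbounded convex $V$ grows at least linearly. Every small vector $\xi$ is then a subgradient of $V$ somewhere, so $b+\xi\in A(\operatorname{dom}U)$.

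The minimizers $\lambda^*$ of $V$ are the *multipliers*. For each of them (1) provides $y^*\in\partial U^*(A^T\lambda^*)$ with $Ay^*=b$. Then $U(y^*)=-V(\lambda^*)$. By weak duality $y^*$ solves the problem, and the minimal cost is $-\min V$.

## 3 Dynamical system description

Throughout, $\Lambda:\mathbb R^N\to\mathbb R^N$ is locally Lipschitz. For any curve $x$ we write $\lambda(t)\triangleq\Lambda(x(t))$. The system is
$$\dot x(t)=b-Ay(t),\qquad y(t)\in\partial U^*(A^T\lambda(t)), \tag{2}$$
or equivalently
$$\dot x(t)\in-\partial V(\lambda(t)). \tag{3}$$
For the costs of [1] we have $\partial U^*=(\nabla U)^{-1}$, and this is the system studied there.

A solution is a locally absolutely continuous curve that satisfies (3) almost everywhere, and $y$ denotes any measurable selection satisfying (2). The right hand side of (3) is upper semicontinuous with non-empty compact convex values. Solutions therefore exist, and can be continued while they remain bounded [10]. They are locally Lipschitz. They need not be unique, and all our statements concern every solution.

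The equilibrium set is $X^e\triangleq\Lambda^{-1}(\operatorname{argmin}V)$. We say that $\Lambda$ *implements* a problem if $X^e$ is non-empty, compact and globally asymptotically stable, and is a single point in case the multiplier is unique. For the problems of [1] this is the conclusion of the main theorem of that paper.

## 4 Stability

A convex body is a compact convex set with non-empty interior. We call a Lipschitz curve $x:[0,\infty)\to\mathbb R^N$ a *characteristic* of $\Lambda$ if there are a convex body $K$ and a number $m>0$ such that, for almost every $t$,
$$\|\dot x(t)\|\ge m,\qquad\lambda(t)\in K,\qquad \dot x(t)^T(\mu-\lambda(t))\ge0,\quad\forall\mu\in K. \tag{4}$$
Thus $\lambda$ stays on the boundary of $K$, and the velocity of $x$ is an inner normal there. The name comes from Hamiltonian dynamics, which is the case where $\Lambda$ is the standard symplectic matrix.

Our conditions are the following.

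- (E1) $\Lambda$ is monotone: $(x-x')^T(\Lambda(x)-\Lambda(x'))\ge0$ for all $x,x'$.
- (E2) $\Lambda$ is a bijection of $\mathbb R^N$.
- (E3) $\Lambda$ has no characteristic.

The map is *strictly monotone* if the inequality in (E1) is strict for $x\ne x'$. For $C^1$ maps (E1) is (C1). By invariance of domain, (E2) makes $\Lambda$ a homeomorphism, and it is equivalent to injectivity together with (C3).

Under (E2) a characteristic is bounded, so $\lambda$ is Lipschitz. Let $K$ contain the closed ball with centre $p$ and radius $r>0$. Then, almost everywhere,
$$\dot x^T(p-\lambda)\ge rm,\qquad\qquad \dot x^T\dot\lambda=0. \tag{5}$$
For the first relation take $\mu=p-r\dot x/\|\dot x\|$ in (4). The second holds because $s\mapsto\dot x(t)^T\lambda(s)$ is minimal at $s=t$.

### 4.1 Sufficiency

Assume (E1) and (E2), and let $x$ solve (3). For almost every $t$ the function $s\mapsto V(\lambda(s))+\dot x(t)^T\lambda(s)$ is differentiable and minimal at $s=t$. Therefore
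$$\frac{d}{dt}V(\lambda(t))=-\dot x(t)^T\dot\lambda(t)\le0,$$
where the inequality follows from (E1) applied to difference quotients.

The sets $\{V\circ\Lambda\le\min V+\varepsilon\}$, $\varepsilon>0$, are thus compact, positively invariant neighbourhoods of $X^e$, and their intersection is $X^e$. So all solutions are bounded, $X^e$ is stable, and $V(\lambda(t))$ decreases to a limit $c$. Under (E1) and (E2), a problem is consequently implemented if and only if $c=\min V$ for every solution.

To identify $c$ we argue as in LaSalle's invariance principle, using the following compactness property.

**Proposition 1.** *Let finite convex functions $V_n$ converge locally uniformly to $V$. Let $x_n$ solve (3) for $V_n$ on $[0,\infty)$, with all $x_n$ contained in one ball. Then a subsequence converges, uniformly on bounded intervals, to a solution of (3) for $V$.*

See section A.1 of the appendix for the proof. Applied to the shifts $x(t_n+\cdot)$ with $t_n\to\infty$, the proposition yields a *limit solution* $\hat x$, along which $V(\hat\lambda(t))\equiv c$.

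Suppose that $c>\min V$. Then $K\triangleq\{V\le c\}$ is a convex body. For almost every $t$ the subgradient inequality reads
$$\dot{\hat x}(t)^T(\mu-\hat\lambda(t))\ge c-V(\mu),\qquad\forall\mu.$$
The right hand side is non-negative on $K$. Taking for $\mu$ a minimizer of $V$ gives $\|\dot{\hat x}\|\ge(c-\min V)/\operatorname{diam}K$. Hence $\hat x$ is a characteristic, and (E3) forces $c=\min V$.

We next recover the optimal $y$. If $U$ is strictly convex on its domain, then $U^*$ is $C^1$. In that case $y(t)=\nabla U^*(A^T\lambda(t))$ tends to the unique solution.

For other costs set $\bar y(t)\triangleq\int_t^{t+1}y(s)\,ds$. Suppose that $c=\min V$ and
$$\max_{0\le s\le1}\|x(t+s)-x(t)\|\to0, \tag{6}$$
as happens when $x(t)$ converges. Then $A\bar y(t)-b=x(t)-x(t+1)\to0$. Fenchel's equality and (2) give $U(y)=-V(\lambda)-\lambda^T\dot x$. Moreover,
$$\int_t^{t+1}\lambda^T\dot x\,ds=\lambda(t)^T\big(x(t+1)-x(t)\big)+\int_t^{t+1}(\lambda(s)-\lambda(t))^T\dot x(s)\,ds\to0,$$
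by (6) and the boundedness of $\dot x$. Jensen's inequality now gives $\limsup U(\bar y(t))\le-\min V$. Since $\bar y$ is bounded and $U$ is lower semicontinuous, the distance from $\bar y(t)$ to the solution set tends to zero.

### 4.2 Necessity

**Proposition 2.** *A map that implements every least-norm problem satisfies (E1) and (E2).*

This is proved in section A.2. Now assume (E1) and (E2), and let $x$ be a characteristic, with $K$ and $p$ as in (5). Consider the polar body
$$K^\circ\triangleq\{y:y^T(\mu-p)\le1,\ \forall\mu\in K\}.$$
Take $A=I$ and $b=0$. Let $U(y)=p^Ty$ on $K^\circ$ and $U=+\infty$ elsewhere. This is a problem $(\mathcal G^+)$, and
$$V(\lambda)=\max_{y\in K^\circ}y^T(\lambda-p)$$
is the gauge of $K$ with respect to $p$. Its only minimizer is $p$, with value $0$.

By (5), $a(t)\triangleq\dot x(t)^T(p-\lambda(t))$ lies between two positive constants. By (4), the vector $n\triangleq-\dot x/a$ belongs to $K^\circ$ and satisfies $n^T(\lambda-p)=1$. Hence $V(\lambda(t))=1$ and $n(t)\in\partial V(\lambda(t))$. After the bi-Lipschitz change of time $\tau=\int_0^ta$, the curve $x$ is a solution of (3) on which $V\circ\Lambda\equiv1$. So this problem is not implemented.

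Together, the two subsections prove the following.

**Theorem 1.** *A locally Lipschitz map $\Lambda$ implements every problem $(\mathcal G^+)$ if and only if it satisfies (E1), (E2) and (E3). In that case $y(t)$ converges to the optimum whenever $U$ is strictly convex, and $\bar y(t)$ approaches the solution set whenever the multiplier is unique.*

*Remark 1.* The equivalence also holds if we admit only finite $C^2$ costs with positive definite Hessian, and in (E3) only bodies with a $C^2$ boundary of positive Gaussian curvature. For sufficiency, note that the bodies $\{V\le c\}$ are then of this kind. For necessity, the squared gauge $\gamma^2$ of such a body has a positive definite Hessian away from $p$. Let $V$ be a smoothed maximum of $\gamma^2$ and $\frac12+\varepsilon\|\lambda-p\|^2$, altered only where the two differ by less than $\frac14$. For small $\varepsilon$ it has a positive definite Hessian everywhere, and equals $\gamma^2$ near $\partial K$ and outside $K$. The argument above then applies to $U=V^*$, with the time rescaled by a factor $2$.

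## 5 Explicit conditions

We say that $\Lambda$ *rotates a disc* if there are a point $x_0$, orthonormal vectors $e_1,e_2$, and a skew-symmetric matrix $\Omega$ with $\rho\triangleq e_2^T\Omega e_1\ne0$, such that
$$\Lambda(x_0+\xi)=\Lambda(x_0)+\Omega\xi\quad\text{for all small }\xi\in\operatorname{span}(e_1,e_2).$$
A strictly monotone map never does so.

A map that rotates a disc already fails for a least-norm problem. For any symmetric $H>0$, the choice $A=H^{1/2}$, $b=H\Lambda(x_0)$ gives
$$\dot x=-H(\Lambda(x)-\Lambda(x_0)). \tag{7}$$
Take $H=e_1e_1^T+e_2e_2^T+\Pi$, where $\Pi$ is the orthogonal projection onto $\{\Omega e_1,\Omega e_2\}^\perp$. This matrix is positive definite, because no non-zero combination of $\Omega e_1$ and $\Omega e_2$ is orthogonal to both $e_1$ and $e_2$. Since $H\Omega e_1=\rho e_2$ and $H\Omega e_2=-\rho e_1$, the small circles around $x_0$ in the disc are periodic orbits.

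In the next two situations this is the only obstruction besides (E1) and (E2).

### 5.1 One or two constraints

For $N=1$ the boundary of $K$ consists of two points, so (E2) excludes characteristics. For $N=2$ we have a rigidity result.

**Proposition 3.** *Let $N=2$ and assume (E1) and (E2). If $\Lambda$ has a characteristic with body $K$, then on $\Lambda^{-1}(K)$ the map $\Lambda$ is affine, with a non-zero skew-symmetric linear part. In particular it rotates a disc.*

The proof is in section A.3. For smooth data one could use Bendixson's divergence criterion. To handle arbitrary convex bodies we borrow an idea from rigidity theory. A monotone map is an expansive infinitesimal motion, and such motions are obstructed by equilibrium stresses on convex polygons and curves [9, 14, 3].

### 5.2 Any number of constraints

Consider the following property.

(S) $\Lambda$ is $C^1$, and for each connected component $C$ of $Z$ there is a skew-symmetric matrix $\Omega_C$ such that $D\Lambda(x)\xi=\Omega_C\,\xi$ for all $x\in C$ and $\xi\in\ker S(x)$.

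It holds whenever the skew-symmetric part of $D\Lambda$ is constant on each component of $Z$. This covers all $C^1$ maps with totally disconnected $Z$, and hence (C2). It also covers all maps $\nabla\phi(x)+\Omega x$ with $\phi\in C^2$ and $\Omega$ skew-symmetric, and hence gradients and affine maps.

Assume (E1), (E2) and (S), and let $x$ be a characteristic. By (5) we have $\dot x^TS(x)\dot x=0$. Since $S\ge0$, this gives $S(x)\dot x=0$ almost everywhere. As $\dot x\ne0$ and $Z$ is closed, the curve lies in $Z$, and therefore in one component $C$.

The map $\Psi(x)\triangleq\Lambda(x)-\Omega_Cx$ is monotone. By (S) it has a constant value $\psi$ along the curve. The set $\Psi^{-1}(\psi)$ is convex, because by Minty's argument it equals
$$\{x:(\Psi(z)-\psi)^T(z-x)\ge0,\ \forall z\}.$$
Thus $\Lambda(x)=\Omega_Cx+\psi$ on the convex hull $D$ of the curve.

Let $P$ be the linear span of $D-D$. Suppose that the form $\xi^T\Omega_C\eta$ vanishes for all $\xi,\eta\in P$. Then $\dot x(t)^T(\lambda(t)-\lambda(0))=0$, and (5) becomes $\dot x(t)^T(p-\lambda(0))\ge rm$. This is impossible for a bounded curve. So there are orthonormal $e_1,e_2\in P$ with $e_2^T\Omega_Ce_1\neq0$, and $\Lambda$ rotates a disc centred at a relative interior point of $D$.

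With theorem 1 and propositions 2 and 3, we arrive at the explicit criterion.

**Theorem 2.** *Let $\Lambda$ be locally Lipschitz, and suppose that $N\le2$ or that (S) holds. The following are equivalent:*

1. *$\Lambda$ implements every problem $(\mathcal G^+)$;*
2. *$\Lambda$ implements every least-norm problem;*
3. *$\Lambda$ is a monotone bijection that rotates no disc.*

Least-norm problems are separable, so under these hypotheses item 3 is also the exact condition for the problem classes of [1]. The assumptions (C1)–(C3) imply (S) and strict monotonicity, and hence item 3. Theorems 1 and 3 of [1] are therefore special cases.

*Example 1.* The bijection $\Lambda(x)=(\frac13x_1^3,\ x_2-x_1^2)$ of the plane has $\xi^TS(x)\xi=(\xi_2-x_1\xi_1)^2$. It is not a gradient, and $Z=\mathbb R^2$. Since $S$ is nowhere zero, no disc is rotated. The map implements every problem $(\mathcal G^+)$ with two constraints.

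*Example 2.* Split the state as $x=(x',x'')$ and set
$$\Lambda(x)=(\Phi(x')+Bx'',\ -B^Tx').$$
Here $B$ has full column rank, and $\Phi$ is any $C^1$ map with $D\Phi+D\Phi^T\ge\delta I$ for some $\delta>0$. The kernel of $S$ is $\{\xi:\xi'=0\}$ at every point, so $Z=\mathbb R^N$. Property (S) holds with $\Omega_C\xi=(B\xi'',-B^T\xi')$. The plane of a rotated disc would lie in $\ker S$, where $e_2^TD\Lambda\,e_1=0$, so there is no such disc.

To solve $\Lambda(x)=(c',c'')$, note that the second equation confines $x'$ to a translate of $\ker B^T$. The projection of the first equation onto $\ker B^T$ determines $x'$, by strong monotonicity. Its remaining part determines $x''$. So $\Lambda$ is a bijection, and it implements every problem $(\mathcal G^+)$.

## 6 A periodic orbit for three or more constraints

We now show that theorem 2 does not extend to all maps when $N\ge3$. It is convenient to construct $\Gamma=\Lambda^{-1}$. Write $\lambda=(u,v,w,z)$ with $z\in\mathbb R^{N-3}$, and put
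$$q\triangleq w-\tfrac12(u^2-v^2).$$

### 6.1 The cost

Let
$$W(\lambda)\triangleq\tfrac12(u^2+v^2+q^2+\|z\|^2)-2uvq.$$
This polynomial is $\frac12\|\lambda\|^2$ plus terms of degree three and four. Every homogeneous polynomial is a linear combination of powers of linear forms, so
$$W(\lambda)=\tfrac12\|\lambda\|^2+\sum_{j=1}^{l}\big(\alpha_j(a_j^T\lambda)^3+\beta_j(a_j^T\lambda)^4\big)$$
for suitable $a_j,\alpha_j,\beta_j$. For small $\eta>0$ the matrix $I-\eta\sum_{j\le l}a_ja_j^T$ is positive definite. It therefore equals $\sum_{j=l+1}^{l+N}a_ja_j^T$ for some basis $a_{l+1},\dots,a_{l+N}$. With $M=l+N$ we obtain $W(\lambda)=\sum_{j=1}^MP_j(a_j^T\lambda)$, where the $P_j$ are polynomials with $P_j''(0)>0$.

Choose $C^\infty$ functions $f_j$ that equal $P_j$ near $0$ and whose second derivatives lie between two positive constants. Set
$$U(y)\triangleq\sum_{j=1}^M f_j^*(y_j),\qquad A\triangleq[a_1\ \cdots\ a_M],\qquad b\triangleq0.$$
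Each $f_j^*$ is $C^\infty$, with second derivative between two positive constants, and $A$ has full row rank. The function $V(\lambda)=\sum_jf_j(a_j^T\lambda)$ coincides with $W$ on an open ball around $0$. Fix $R>0$ so small that this ball contains the closed curve
$$\lambda(t)=(R\cos t,\ R\sin t,\ \tfrac12R^2\cos2t,\ 0). \tag{8}$$

### 6.2 The map

The curve (8) is the zero set of
$$h(\lambda)\triangleq\big(\tfrac12(u^2+v^2-R^2),\ q,\ z\big)\in\mathbb R^{N-1}.$$
Let $G(h)\triangleq\|h\|^2/(1+\|h\|^2)$ and $g\triangleq G\circ h$. Note that $\|\nabla G\|\le3\sqrt3/8<\frac23$. Define
$$\Gamma(\lambda)\triangleq\big(\tfrac23u^3-v+gu,\ \ \tfrac23v^3+u+gv,\ \ w-u^2+v^2,\ \ z\big).$$

For a direction $\xi=(\xi_1,\xi_2,\xi_3,\xi_z)$ put
$$\zeta\triangleq Dh\,\xi=(u\xi_1+v\xi_2,\ \ \xi_3-u\xi_1+v\xi_2,\ \ \xi_z).$$
The terms of $\Gamma$ without $g$ contribute to $\xi^TD\Gamma\,\xi$ the amount
$$2u^2\xi_1^2+2v^2\xi_2^2+\xi_3^2-2u\xi_1\xi_3+2v\xi_2\xi_3+\|\xi_z\|^2=\|\zeta\|^2.$$
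Consequently
$$\xi^TD\Gamma\,\xi=\|\zeta\|^2+(\nabla G^T\zeta)\zeta_1+g(\xi_1^2+\xi_2^2)\ \ge\ \tfrac13\|\zeta\|^2+g(\xi_1^2+\xi_2^2). \tag{9}$$

Off the curve (8) we have $g>0$, and the form (9) is positive definite. On the curve $g$ and $\nabla G$ vanish. There the form is $\|\zeta\|^2$, which has rank $N-1$, and $\det D\Gamma=1+4u^2v^2$. So $D\Gamma$ is invertible everywhere.

A line meets the curve in at most two points. Integrating (9) along segments therefore shows that $\Gamma$ is strictly monotone. Also,
$$\lambda^T\Gamma(\lambda)\ge\tfrac23(u^4+v^4)+w^2-w(u^2-v^2)+\|z\|^2\ge\tfrac16(u^4+v^4)+\tfrac12w^2+\|z\|^2,$$
so $\|\Gamma\|$ is radially unbounded. Hence $\Lambda\triangleq\Gamma^{-1}$ is a strictly monotone, real analytic diffeomorphism of $\mathbb R^N$. Its matrix $S$ is congruent to the symmetric part of $D\Gamma$. Thus $Z$ is the image of (8) under $\Gamma$.

### 6.3 The orbit

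Along (8) we have $g=q=0$ and $\dot\lambda=(-v,u,-2uv,0)$. For $x(t)\triangleq\Gamma(\lambda(t))$ this gives
$$\dot x=(-u-2u^2v,\ -v+2uv^2,\ 2uv,\ 0).$$
On the same curve,
$$\nabla V=\nabla W=(u,v,0,0)-2uv\,(-u,v,1,0)=-\dot x.$$
So $x$ is a non-constant periodic solution of (3).

On the other hand, $\Lambda$ implements every least-norm problem. The system then has the form (7) with $H=AA^T$. By strict monotonicity, $(x-x_0)^TH^{-1}(x-x_0)$ is a strict Lyapunov function. We have established the following.

**Theorem 3.** *For every $N\ge3$ there is a strictly monotone, real analytic diffeomorphism $\Lambda$ of $\mathbb R^N$ with these properties:*

1. *$S$ is positive definite except on one closed curve, where it has rank $N-1$;*
2. *$\Lambda$ implements every least-norm problem;*
3. *the curve is a periodic orbit of (2) for a problem with a separable cost $\sum_iU_i(y_i)$, where the $U_i$ are $C^\infty$ and the $U_i''$ lie between two positive constants.*

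*Remark 2.* No test on the eigenvalues of the Jacobian detects this failure. Let $H=\nabla^2V$, and suppose that $H\,D\Lambda\,\xi=\nu\xi$ with $\xi\in\mathbb C^N\setminus\{0\}$. Then $\xi^*S\xi=(\operatorname{Re}\nu)\,\xi^*H^{-1}\xi$, so $\operatorname{Re}\nu\ge0$. Equality would put $\xi$ in the one-dimensional kernel of $S$. Then $\nu$ would be real, hence zero, contrary to the invertibility of $D\Lambda$. The Jacobian of the system is thus Hurwitz everywhere. Hurwitz vector fields in $\mathbb R^3$ with periodic orbits are already known [8]; what matters here is that the field has the form (2).

## 7 Linear cost functions

In this section $N$ is arbitrary and $\Lambda$ is a strictly monotone bijection. Call $U$ *polyhedral* if $U^*$ is the maximum of finitely many affine functions. This includes a linear cost with bounds $c_i\le y_i\le d_i$, the case considered in [1, section 5].

For such a cost, $V(\lambda)=\max_k(g_k^T\lambda+\kappa_k)$ with finitely many $k$. We claim that a solution $x$ with $V(\lambda(t))\equiv c$ is constant.

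Suppose not. Let $F$ be the set of times that have no neighbourhood on which $x$ is constant. It is closed and non-empty. Let $I(t)$ be the set of indices attaining the maximum at $\lambda(t)$, and choose $t_0\in F$ for which $I(t_0)$ has the fewest elements.

On some interval around $t_0$ we have $I(t)\subset I(t_0)$. In fact equality holds throughout this interval. For $t\in F$ it follows from minimality. For $t\notin F$ it follows because $x(t)=x(t')$, where $t'$ is the first point of $F$ met in going from $t$ to $t_0$.

On this interval, therefore, $g_k^T(\lambda(t)-\lambda(t_0))=0$ for all $k\in I(t_0)$. By (3), $x(t)-x(t_0)$ is a linear combination of the same vectors $g_k$. Hence
$$(x(t)-x(t_0))^T(\lambda(t)-\lambda(t_0))=0,$$
and strict monotonicity gives $x(t)=x(t_0)$. This contradicts $t_0\in F$ and proves the claim.

Every limit solution in the sense of section 4.1 is thus an equilibrium. This gives $c=\min V$. It also gives (6), since every sequence of shifts $x(t_n+\cdot)$ with $t_n\to\infty$ has a subsequence converging to a constant.

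Polyhedral costs also determine the generic behaviour. Fix $A$ and $b$, and topologize the costs by locally uniform convergence of their conjugates. The finite convex functions on $\mathbb R^M$ form a completely metrizable space. The costs that give a problem $(\mathcal G^+)$ form an open subset $\mathcal F$, because $V$ is radially unbounded exactly when $\min_{\|\lambda\|=s}V(\lambda)>V(0)$ for some $s>0$. So $\mathcal F$ is a Baire space. The polyhedral costs are dense in it, since a finite convex function is a locally uniform limit of maxima of finitely many affine minorants.

Let $\mathcal B_k\subset\mathcal F$ consist of the costs for which there are a solution $x$ and a point $p$ with
$$\|p\|\le k,\qquad\|x(t)\|\le k,\qquad V(\lambda(t))\ge V(p)+1/k,\qquad\forall t\ge0.$$
By proposition 1, $\mathcal B_k$ is closed in $\mathcal F$. It contains no polyhedral cost, so it is nowhere dense. By section 4.1, every cost whose problem is not implemented lies in some $\mathcal B_k$. This proves the last theorem.

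**Theorem 4.** *Let $\Lambda$ be a locally Lipschitz, strictly monotone bijection of $\mathbb R^N$.*

1. *$\Lambda$ implements every problem $(\mathcal G^+)$ with a polyhedral cost, and $\bar y(t)$ approaches the solution set. Neither the solution nor the multiplier has to be unique.*
2. *For fixed $A$ and $b$, the costs whose problem is not implemented by $\Lambda$ form a meagre subset of $\mathcal F$.*

## 8 The minimum cost flow problem

For a connected network with $N$ nodes, the incidence matrix $A$ has rank $N-1$. Let $b$ lie in the relative interior of $A(\operatorname{dom}U)$, and suppose that this set has dimension $N-1$. Let the columns of $B$ be an orthonormal basis of the range of $A$.

A solution of (2) has the form $x(t)=x_0+B\xi(t)$. Since $A=BB^TA$, the curve $\xi$ solves the system (2) for the problem $(U,B^TA,B^Tb)$ and the map
$$\Lambda_0(\xi)\triangleq B^T\Lambda(x_0+B\xi).$$
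This is a problem $(\mathcal G^+)$ with $N-1$ constraints, so the preceding theorems apply to $\Lambda_0$.

Condition (C′3) of [1] requires $\max_{i,j}|\Lambda_i-\Lambda_j|$ to be radially unbounded on each hyperplane $\sum_ix_i=\text{const}$. This is (C3) for the maps $\Lambda_0$. Conditions (C1) and (C2) pass from $\Lambda$ to $\Lambda_0$, so theorem 2 above contains theorem 2 of [1].

If $\Lambda$ is merely strictly monotone and satisfies (C′3), then $\Lambda_0$ is a strictly monotone bijection. Convergence then follows for polyhedral and for generic costs on any connected network. It follows for all costs of section 2 on networks with at most three nodes.

## 9 Conclusion

Among locally Lipschitz maps, those that implement all problems $(\mathcal G^+)$ are exactly the monotone bijections without characteristics. With at most two constraints, or under property (S), a characteristic exists only if the map rotates a disc, so least-norm problems are a complete test.

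With three or more constraints that test is incomplete in general, even for analytic maps and smooth separable costs. For maps without property (S) the exact condition remains (E3), which is global, and we do not give a pointwise form of it. Strictly monotone bijections nevertheless implement all bounded linear programs in the class, and generic convex problems, in every dimension.

## A Appendix

### A.1 Proof of proposition 1

The $V_n$ are convex and locally uniformly bounded, so they are uniformly Lipschitz on bounded sets. The velocities $\dot x_n$ are therefore uniformly bounded. Along a subsequence, $x_n\to x$ uniformly and $\dot x_n\to\dot x$ weakly in $L^2$ on every bounded interval. For all $\mu$ and $s<t$,
$$\int_s^t\big(V_n(\mu)-V_n(\lambda_n)+\dot x_n^T(\mu-\lambda_n)\big)\,d\sigma\ge0.$$
Since $\lambda_n\to\lambda$ uniformly on $[s,t]$, the inequality passes to the limit. Hence, for almost every $t$,
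$$V(\mu)\ge V(\lambda(t))-\dot x(t)^T(\mu-\lambda(t))$$
for all $\mu$ in a countable dense set, and then for all $\mu$ by continuity. This is (3). ∎

### A.2 Proof of proposition 2

For the least-norm problem with $A=I$, the unique multiplier is $b$. So $\Lambda^{-1}(b)$ is a single point for each $b$, which is (E2).

Suppose that (E1) fails. By Rademacher's theorem $\Lambda$ is differentiable almost everywhere. If the symmetric part of $D\Lambda$ were positive semi-definite wherever it exists, then the mollifications of $\Lambda$ would be monotone, and so would $\Lambda$. Hence $\xi^TD\Lambda(x_0)\xi<0$ for some vector $\xi$ and some point of differentiability $x_0$.

Take $H=\xi\xi^T+\varepsilon I$ in (7). For small $\varepsilon>0$ the linearization $-H\,D\Lambda(x_0)$ has positive trace, and thus an eigenvalue with positive real part. By Lyapunov's theorem on instability in the first approximation, the unique equilibrium $x_0$ is unstable. This is a contradiction. ∎

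### A.3 Proof of proposition 3

**Step 1: the characteristic can be closed.** By (4), $\lambda(t)\in\partial K$ for almost every $t$, and hence for every $t$. Since $x$ and $\lambda$ are Lipschitz, (5) gives a constant $L$ such that
$$(x(t)-x(s))^T(p-\lambda(s))\ge rm(t-s)-L(t-s)^2,\qquad s<t.$$
So there are $\delta,\kappa>0$ with
$$\|x(t)-x(s)\|\ge\kappa(t-s),\qquad 0<t-s\le\delta. \tag{10}$$

Let $\theta(t)$ be a continuous polar angle of $\lambda(t)-p$. This angle determines $\lambda(t)\in\partial K$, and hence $x(t)$, continuously. By (10), $\theta$ is locally injective, and therefore strictly monotone. It is unbounded, since otherwise $x(t)$ would converge, contrary to (10).

Thus for some $T>0$ the curve $\lambda$ maps $[0,T)$ bijectively onto $\partial K$, and $x(T)=x(0)$. We replace $x$ by the $T$-periodic extension of this arc. After conjugating $\Lambda$ by a reflection if necessary, $\lambda$ runs counterclockwise.

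**Step 2: monotonicity is an equality at extreme points.** We show that
$$(\mu-\mu_0)^T\big(\Lambda^{-1}(\mu)-\Lambda^{-1}(\mu_0)\big)=0 \tag{11}$$
for every extreme point $\mu$ of $K$ and every $\mu_0\in K$. By continuity we may take $\mu_0$ in the interior. Translate both planes so that $\mu_0=0$ and $\Lambda(0)=0$. Then $\lambda(t)^Tx(t)\ge0$ by (E1).

Let $\mathcal T$ be the periodic set of full measure on which (4) holds. For $t\in\mathcal T$ put
$$n(t)\triangleq\frac{\dot x(t)}{\dot x(t)^T\lambda(t)}.$$
The denominator is negative. So $n(t)$ is an outer normal, with $n(t)^T\lambda(t)=1$ and $n(t)^T\mu\le1$ for $\mu\in K$. In particular $n$ is bounded.

If $K$ has only one supporting line at $\lambda(t)$, then $n(t')\to n(t)$ as $t'\to t$ within $\mathcal T$. A planar convex body has at most countably many corners, so this holds for almost every $t$.

Let $J$ be the counterclockwise rotation by a right angle. Take $s<t$ in $\mathcal T$ such that the arc $\lambda([s,t])$ subtends an angle less than $\pi$ at the origin. We have
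$$(n(t)-n(s))^T\lambda(s)\le0\le(n(t)-n(s))^T\lambda(t). \tag{12}$$
Hence $n(t)-n(s)$ is orthogonal to $\lambda(\tau)$ for some $\tau\in[s,t]$, that is,
$$n(t)-n(s)=k\,J\lambda(\tau). \tag{13}$$
Here $k\ge0$. Indeed, if $\tau<t$ then $(J\lambda(\tau))^T\lambda(t)>0$, and we use the right inequality in (12). If $\tau=t$ then $(J\lambda(\tau))^T\lambda(s)<0$, and we use the left one.

Now take a fine partition $t_0<\dots<t_l=t_0+T$ with points in $\mathcal T$. Write $n_i=n(t_i)$. Let $k_i\ge0$ and $\tau_i\in[t_{i-1},t_i]$ be given by (13), and extend these data periodically. Then $k_i\lambda(\tau_i)=-J(n_i-n_{i-1})$, and summation by parts yields
$$\Sigma\triangleq\sum_{i=1}^lk_i\,\lambda(\tau_i)^Tx(\tau_i)=\sum_{i=1}^l(Jn_i)^T\big(x(\tau_{i+1})-x(\tau_i)\big)=\sum_{i=1}^l\int_{\tau_i}^{\tau_{i+1}}\big(J(n_i-n(t))\big)^T\dot x(t)\,dt.$$
The last equality uses that $\dot x(t)$ is parallel to $n(t)$. The intervals $[\tau_i,\tau_{i+1}]$ tile one period, and the $i$th one contains $t_i$. By bounded convergence, $\Sigma\to0$ as the mesh tends to zero.

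Let $\lambda(t^*)$ be an extreme point, and suppose that $\lambda(t^*)^Tx(t^*)>0$. Choose $s<t^*<s'$ with $s,s'\in\mathcal T$, so close together that $\lambda^Tx\ge\varepsilon>0$ on $[s,s']$ and the arc subtends an angle less than $\pi$.

Then $n(s)\ne n(s')$. Otherwise $\lambda(s)$ and $\lambda(s')$ would lie on a common supporting line. The arc would then be a segment with $\lambda(t^*)$ in its relative interior.

All terms of $\Sigma$ are non-negative. For partitions that start at $t_0=s$ and contain $s'$, we therefore get
$$\Sigma\ge\varepsilon\sum_{s<t_i\le s'}k_i\ge\frac{\varepsilon\,\|n(s')-n(s)\|}{\max_t\|\lambda(t)\|}>0.$$
This bound does not depend on the mesh, which contradicts $\Sigma\to0$. So (11) holds.

**Step 3: rigidity.** Choose three non-collinear extreme points $\mu_1,\mu_2,\mu_3$ of $K$. Let $\mu\mapsto B\mu+c$ be the affine map that agrees with $\Lambda^{-1}$ at these points. By (11), the quadratic form $\xi^TB\xi$ vanishes on the three pairwise non-parallel vectors $\mu_i-\mu_j$, $i<j$. So $B$ is skew-symmetric.

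For any $\mu_0\in K$, (11) now gives
$$(\mu_0-\mu_i)^T\big(\Lambda^{-1}(\mu_0)-B\mu_0-c\big)=0,\qquad i=1,2,3.$$
The vectors $\mu_0-\mu_i$ span the plane, so $\Lambda^{-1}(\mu_0)=B\mu_0+c$ on $K$. Injectivity forces $B\ne0$. Therefore $\Lambda(x)=B^{-1}(x-c)$ on $\Lambda^{-1}(K)$, and $B^{-1}$ is skew-symmetric and non-zero. ∎
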